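\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate,mdframed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\cB{\mathcal{B}}
\def\Max{\mathit{MaxStorage}}
\def\Total{\mathit{TotalStorage}}
\def\lo{\mathit{lo}}
\def\hi{\mathit{hi}}

\begin{document}

\title{Tight Bounds on the Metadata Cost of Single-Writer Single-Reader Shared Memory Emulation with $2f+1$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cadambe, Wang and Lynch define the storage cost of a server in a shared memory emulation as the logarithm of its number of states. This measure charges for timestamps, but their lower bounds account only for the data. We determine the order of the remaining cost when the number of servers is the smallest possible.

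We consider a single-writer single-reader register with values in a finite set $\cV$, which supports arbitrarily many operations and is emulated by $N$ servers, of which $f$ may crash. Channels are asynchronous and may reorder messages, and the undelivered messages of a crashed node may be lost. We prove three results.
\begin{itemize}
\item If $N=2f+1$, every regular emulation has total storage cost at least $N\bigl(\log_2|\cV|+\frac13\log_2\frac{f+1}{4}\bigr)$. The servers may gossip and may encode their state in any way.
\item If $N=2f+1$, there is a deterministic wait-free atomic emulation in which each server stores $\log_2|\cV|+O(\log N)$ bits. The optimal cost per server is therefore $\log_2|\cV|+\Theta(\log f)$. Bounded timestamps that are compared in pairs take $\Omega(f)$ bits.
\item For every $N>2f\ge2$, with $k=N-2f$, a cost of $O\bigl(\frac1k\log|\cV|+\log\lceil N/k\rceil\bigr)$ bits per server suffices. This is optimal up to a constant factor whenever $|\cV|\ge N/k$.
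\end{itemize}
The lower bound applies Bessel's inequality to cubes formed by delayed server steps. The algorithms replace the comparison of timestamps by list decoding. They are information-theoretic constructions, in which the clients compute by exhaustive search.
\end{abstract}

\section{Introduction}
Attiya, Bar-Noy and Dolev \cite{ABD} showed that $2f+1$ servers can emulate an atomic register although $f$ of them may crash. In their algorithm, a server stores a value and a timestamp. A reader hears from $f+1$ servers, of which possibly only one has seen the last write, and the timestamps tell it which one that is. Integer timestamps grow without bound. They can be replaced by bounded labels \cite{ABD,Attiya,IL}, but labels that order $f+1$ versions by pairwise comparison must have $\Omega(f)$ bits \cite{IL}.

Work on the storage cost of emulation usually sets timestamps aside and asks how much erasure coding can save on the values \cite{SCCK,BKS,Zorgui}. Cadambe, Wang and Lynch \cite{CWL} introduced a measure that needs no distinction between data and metadata: they count the states of each server. Under this measure, an algorithm with integer timestamps has infinite cost, and the cost of the timestamps is a well-defined part of the problem. Their lower bounds, however, come from counting the values that can be recovered from the servers. They do not show that a server must store anything beyond a value.

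It is not evident that it must. A reader has to find the last value, but it does not have to order the writes, or even to identify a server that is up to date. The value could be a function of all the states it sees, such as their sum. Can such an encoding dispense with timestamps? If not, must each server store a number of extra bits that is linear in $f$? We answer both questions in the negative. For one writer, one reader and $2f+1$ servers, in the model of Section \ref{sec:prelim}, the number of extra bits per server is $\Theta(\log f)$, whatever the size of the values.

\section{Summary of Results and Comparisons with Related Work}

\subsection{Set up}
We study single-writer single-reader (SWSR) emulations that tolerate $f\ge1$ failures among $N>2f$ servers. Values come from a finite set $\cV$ with $|\cV|\ge2$. Channels may reorder messages, and messages from failed nodes need not arrive. Logarithms are to base $2$, and we write
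\[
k=N-2f,\qquad r=\lceil N/k\rceil .
\]
Any two sets of $N-f$ servers have at least $k$ servers in common. All constants in asymptotic notation are absolute.

\subsection{Motivation and Summary - Theorem \ref{thm:lower}}
\textbf{Motivation:} Let $N=2f+1$. The SWSR bounds of \cite[Theorems 4.1 and 5.1]{CWL} on the total cost are then smaller than $4\log|\cV|$. A simple argument based on quorum intersection, given in Appendix \ref{app:simple}, shows that some server needs $\log|\cV|$ bits. Replication would meet this bound if its timestamps were free.

\begin{mdframed}
\textbf{Question 1:} Can $2f+1$ servers emulate a register with $\log|\cV|+O(1)$ bits each? In particular, can servers of constant size emulate one bit?
\end{mdframed}

\textbf{Summary of Theorem \ref{thm:lower}:} They cannot. In every regular SWSR emulation with $N=2f+1$, the average cost of a server is at least $\log|\cV|+\frac13\log\frac{f+1}{4}$. The extra term is additive for every $\cV$, so metadata cannot be hidden in the encoding of a large value.

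\subsection{Motivation and Summary - Theorems \ref{thm:safe} and \ref{thm:atomic}}
\textbf{Motivation:} An exponential gap separates Theorem \ref{thm:lower} from the size of pairwise bounded timestamps. There is a reason to suspect the lower bound: the single server that is up to date must prevail over $f$ others, each of which may have been left behind at a different time.

\begin{mdframed}
\textbf{Question 2:} Can the term $\Omega(\log f)$ be raised to a power of $f$?
\end{mdframed}

\textbf{Summary of Theorems \ref{thm:safe} and \ref{thm:atomic}:} For SWSR registers it can be raised by at most a constant factor. Theorem \ref{thm:safe} constructs a safe register with $O(\log|\cV|+\log r)$ bits per server. Theorem \ref{thm:atomic} uses it to hold control information and obtains an atomic register. The cost per server is $\log|\cV|+O(\log N)$ when $N=2f+1$, and $O(\frac1k\log|\cV|+\log r)$ in general. Appendix \ref{app:simple} matches the latter bound when $|\cV|\ge N/k$.

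One consequence is that the total cost of an atomic SWSR bit is $\Theta(f\log f)$ with $2f+1$ servers, but only $O(f)$ with $\lceil 2.01f\rceil$ servers.

\subsection{Comparison with Prior Bounds}
The lower bounds of \cite{CWL,SCCK,BKS} measure how many values or coded blocks must be kept. Those of \cite{CS17,WY} count base objects of a restricted type, such as read/write registers. None of them bounds the metadata of a server that may be an arbitrary automaton. To our knowledge, Theorem \ref{thm:lower} is the first such bound that grows with $f$.

The bounded emulations of \cite{ABD,Attiya} serve many readers and use polynomially many control bits. We know of no earlier emulation with $N=2f+1$ and $o(f)$ bits of metadata per server, even for one reader. Most\'efaoui and Raynal \cite{MR} reduce the control information in each \emph{message} to two bits, while their processes keep unbounded counters and histories.

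The closest earlier work is on weak timestamp systems and distributed move-to-front lists \cite{LV,CoriSopena,SZ}. There, labels of logarithmic or polylogarithmic size identify the process that acted last, or the order in which the processes acted. That setting differs from ours in two ways. The reader is required to name a process, which a register need not do, so the lower bounds do not carry over. The reader also sees every label, whereas ours may miss $f$ of them, so the constructions do not carry over.

We use several known ideas. Following a write from one value to another, and counting pairs of values, is the method of \cite{CWL}. Holding back steps that are about to occur is the covering technique of \cite{BL}, and replaying old messages against finite-state nodes is familiar from data link protocols \cite{AAF}. Our last counting step is in the spirit of the bounds in \cite{CoriSopena,SZ}. Section \ref{sec:safe} combines random binning \cite{SW}, the random coding argument for list decoding \cite{Elias}, and the shifting technique of \cite{HM}. The tools of Section \ref{sec:atomic} are credited where they appear.

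\section{Preliminaries}\label{sec:prelim}
The system consists of servers $1,\ldots,N$, a writer and a reader. Each node is an I/O automaton. Channels connect each client to each server, and each server to every other server. A channel does not create, alter or duplicate messages, but may deliver them in any order. A \emph{step at a node} is an action of that node or the delivery of one message to it. It does not change the state of any other node. A node fails by ceasing to take steps.

An execution is \emph{fair} if the nodes that do not fail are scheduled fairly and every message between two such nodes is delivered. Nothing is required of a message whose sender has failed. The proofs of \cite{CWL} treat the messages of a failed writer in the same way (see, for example, their Lemma 4.4). We apply the convention to all nodes, and our lower bounds depend on it.

\emph{Safety Properties:} We use the definitions of \cite{Lamport}, regarding the initial value as the value of a write that precedes the execution. A register is \emph{safe} if a read that overlaps no write returns the value of the last preceding write. It is \emph{regular} if every read returns the value of the last preceding write or of an overlapping write. It is \emph{atomic} if, in addition, these writes can be assigned to the reads so that a later read is never assigned an earlier write.

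\emph{Liveness Properties:} In a fair execution with at most $f$ server failures, every operation of a client that does not fail must terminate. Every emulation in this paper is required to have this property, with no limit on the number of operations.

\subsection*{Storage Cost Definition}
Let $\cS_n$ be the set of states of server $n$ in algorithm $A$. We take these sets to be finite. As in \cite{CWL},
\[
\Max(A)=\max_n\log|\cS_n|,\qquad \Total(A)=\sum_{n=1}^N\log|\cS_n| .
\]

\section{A Lower Bound on the Cost of Metadata}

\subsection{Statement of Theorem \ref{thm:lower}}
\begin{theorem}\label{thm:lower}
Let $N=2f+1$, and let $A$ be a regular SWSR emulation with values in $\cV$. Then every set $\cN$ of $f+1$ servers satisfies
\[
\sum_{n\in\cN}\left(\frac{|\cV|}{|\cS_n|}\right)^{3}\le4 .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Under the same assumptions,
\[
\Max(A)\ \ge\ \frac{\Total(A)}{N}\ \ge\ \log|\cV|+\frac13\log\frac{f+1}{4}.
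\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:lower}]
The geometric mean of the $f+1$ terms in Theorem \ref{thm:lower} is at most $4/(f+1)$. Hence the average of $\log|\cS_n|$ over $\cN$ is at least $\log|\cV|+\frac13\log\frac{f+1}4$. Now average over all choices of $\cN$.
\end{proof}

\subsection{Informal Proof Sketch of Theorem \ref{thm:lower}}
A read must be able to finish using only the servers in $\cN$, so their states determine a value. A write must be able to finish using the other $f$ servers and any one server of $\cN$. Thus each server of $\cN$ can set the value on its own. So far, the sum of the states would do.

The difficulty is that each of the remaining servers in $\cN$ may have been stopped just before a step. These delayed steps span a cube of possible state vectors, and when a write terminates the value must be constant on the cube. Therefore a server that changes the value has to change it on the entire cube. Since it has few states, one of its steps has a large correlation with the value. By Bessel's inequality, few directions of any one cube can have a large correlation. On the other hand, we can produce a large correlation in any direction we like by changing only that coordinate of the cube. Counting shows that both statements can hold only if the servers have many states.

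\subsection{Formal Proof of Theorem \ref{thm:lower}}
Fix $\cN$, and let $M=\binom{|\cV|}{2}$.

\subsubsection{Isolating Executions and Their Properties}
A finite execution is \emph{isolating} if no node fails, no read is invoked, no step occurs at the reader, and no message is delivered from a server of $\cN$ to a server of $\cN$. For such an execution $\alpha$, let $x(\alpha)$ be the final vector of states of the servers in $\cN$. Let $B(\alpha)$ be the multiset of messages in transit from $\cN$ to $\cN$ or to the reader. This multiset can only grow in an isolating extension. A value is \emph{legal} at $\alpha$ if it is the value of the last terminated write or of the write in progress.

\begin{lemma}\label{lem:progress}
Let $\alpha$ be isolating, with a write in progress, and let $n\in\cN$. Then $\alpha$ has an isolating extension in which the write terminates and no further step occurs at $\cN-\{n\}$.
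\end{lemma}
\begin{proof}
Fail the reader and the $f$ servers of $\cN-\{n\}$, withhold their messages, and schedule the rest fairly. The write terminates. Cut the execution at that point and delete the failure events.
\end{proof}

\begin{lemma}\label{lem:decoder}
There are an isolating execution $\alpha_0$ and a function $g:\prod_{n\in\cN}\cS_n\to\cV$ such that $g(x(\alpha))$ is legal at $\alpha$ for every isolating extension $\alpha$ of $\alpha_0$.
\end{lemma}
\begin{proof}
Let $Y(\alpha)$ be the set of vectors $x(\alpha')$, where $\alpha'$ ranges over the prefixes of $\alpha$. The state sets are finite, so some isolating $\alpha_0$ maximizes $|Y(\alpha_0)|$. Then $x(\alpha)\in Y(\alpha_0)$ for every isolating extension $\alpha$ of $\alpha_0$.

For each $x\in Y(\alpha_0)$, choose a prefix $\alpha_x$ of $\alpha_0$ with $x(\alpha_x)=x$. After $\alpha_x$, fail the writer and the $f$ servers outside $\cN$, withhold their messages, invoke a read, and schedule the rest fairly until the read returns. Call this fragment $\gamma_x$, and let $g(x)$ be the value returned. Define $g$ arbitrarily outside $Y(\alpha_0)$.

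Now let $\alpha$ be an isolating extension of $\alpha_0$, and let $x=x(\alpha)$. The reader and the servers of $\cN$ have the same states after $\alpha$ as after $\alpha_x$. Every message delivered in $\gamma_x$ is sent in $\gamma_x$ or belongs to $B(\alpha_x)\subseteq B(\alpha)$. So $\gamma_x$ can be appended to $\alpha$, and regularity implies that $g(x)$ is legal at $\alpha$.
\end{proof}

This is the only place where the proof needs reordering. If servers do not gossip and send nothing to the reader before it contacts them, then $B(\alpha)$ is empty, and Theorem \ref{thm:lower} holds for FIFO channels as well.

\subsubsection{Boxes and Their Properties}
\begin{definition}[Box]
A \emph{box} is a product $e=\prod_{n\in\cN}e_n$, where each $e_n\subseteq\cS_n$ has one or two elements. An isolating extension $\alpha$ of $\alpha_0$ \emph{realizes} $e$ if the following holds for each $n\in\cN$. The state of $n$ after $\alpha$ lies in $e_n$, and if $|e_n|=2$, some enabled step at $n$, other than a delivery from $\cN$, takes $n$ to the other element. We let $\cB$ be the set of realized boxes.
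\end{definition}

The set $\cB$ is finite and nonempty. If $\alpha$ realizes $e$, we can reach any point of $e$ by performing a subset of these steps, since they occur at different servers. The execution stays isolating and the legal values do not change. By Lemma \ref{lem:decoder},
\begin{equation}\label{eq:legal}
\text{if $\alpha$ realizes $e$, then every value in $g(e)$ is legal at $\alpha$.}
\end{equation}
In particular, $g$ takes at most two values on each $e\in\cB$.

If $|e_n|=1$ or $g$ is constant on $e$, put $\delta_n(e)=0$. Otherwise let $e_n=\{a,b\}$ and $g(e)=\{u,v\}$, let $x$ be uniform on $e$, and put
\[
\delta_n(e)=\bigl|\Pr[g(x)=v\mid x_n=b]-\Pr[g(x)=v\mid x_n=a]\bigr| .
\]
This is unchanged if we exchange $u$ and $v$, or $a$ and $b$.

\begin{lemma}\label{lem:bessel}
Every $e\in\cB$ satisfies $\sum_{n\in\cN}\delta_n(e)^2\le1$.
\end{lemma}
\begin{proof}
We may assume that $g(e)=\{u,v\}$ with $u\neq v$. Let $G(x)$ be $1$ if $g(x)=v$ and $-1$ otherwise. For each $n$ with $|e_n|=2$, let $\chi_n(x)=\pm1$ according to the value of $x_n$. These functions are orthonormal under the uniform distribution on $e$, and $|\mathbb E[G\chi_n]|=\delta_n(e)$. Bessel's inequality bounds the sum by $\mathbb E[G^2]=1$.
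\end{proof}

An \emph{$n$-line} is an equivalence class of $\cB$ under agreement in all coordinates other than $n$. It contains at most $\binom{|\cS_n|+1}{2}$ boxes.

\begin{lemma}\label{lem:line}
For every $n\in\cN$, we have $|\cS_n|\ge|\cV|$, and every $n$-line $\mathcal L$ satisfies
\[
\sum_{e\in\mathcal L}\delta_n(e)^2\ \ge\ \frac{M^2}{M+|\cS_n|-|\cV|}.
\]
\end{lemma}
\begin{proof}
Let $\alpha$ realize some $e\in\mathcal L$. Using Lemma \ref{lem:progress}, extend $\alpha$ with no steps at $\cN-\{n\}$ as follows. Finish the write in progress, if there is one. Then, for each of the $M$ pairs $\{u,v\}$, write $u$ and next write $v$.

Let $e[T]$ denote $e$ with $e_n$ replaced by $T$. The delayed steps at $\cN-\{n\}$ stay enabled throughout the extension. So whenever $n$ is in state $a$, the current execution realizes $e[\{a\}]$. Whenever $n$ goes from $a$ to $b\ne a$, the box $e[\{a,b\}]$ is realized just before that step, and thus belongs to $\mathcal L$. For each state $a$ that $n$ visits, let $V(a)=g(e[\{a\}])$. This set depends on $a$, but not on the time of the visit.

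Fix a pair $\{u,v\}$, and consider the states of $n$ from the termination of its write of $u$ to the termination of its write of $v$. By (\ref{eq:legal}), $V$ is $\{u\}$ at the start, is $\{v\}$ at the end, and is a subset of $\{u,v\}$ in between. Take the segment from the last state with $V=\{u\}$ to the first later state with $V=\{v\}$, and delete cycles. We obtain a simple path $a_0,\ldots,a_m$ whose interior states have $V=\{u,v\}$. Each box $e[\{a_{i-1},a_i\}]$ has value set exactly $\{u,v\}$. The fraction of $e[\{a_i\}]$ on which $g=v$ goes from $0$ to $1$ along the path, so
\[
\sum_{i=1}^m\delta_n\bigl(e[\{a_{i-1},a_i\}]\bigr)\ge1 .
\]

The value sets show that paths for different pairs have no box and no interior state in common. Each value $v$ also has a state with $V=\{v\}$. Hence $|\cS_n|\ge|\cV|$, and there are at most $|\cS_n|-|\cV|$ interior states in all. The $M$ paths therefore give at most $M+|\cS_n|-|\cV|$ distinct boxes of $\mathcal L$, over which $\delta_n$ sums to at least $M$. The Cauchy--Schwarz inequality finishes the proof.
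\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
There are at least $|\cB|/\binom{|\cS_n|+1}{2}$ distinct $n$-lines. Lemmas \ref{lem:bessel} and \ref{lem:line} give
\begin{equation}\label{eq:count}
1\ \ge\ \frac1{|\cB|}\sum_{n\in\cN}\sum_{e\in\cB}\delta_n(e)^2\ \ge\ \sum_{n\in\cN}\frac{M}{\binom{|\cS_n|+1}{2}}\cdot\frac{M}{M+|\cS_n|-|\cV|}.
\end{equation}
Write $|\cS_n|=\theta|\cV|$, where $\theta\ge1$. Since $|\cV|\ge2$,
\[
\frac{\binom{|\cS_n|+1}{2}}{M}=\theta\Bigl(\theta+\frac{\theta+1}{|\cV|-1}\Bigr)\le\theta(2\theta+1),
\qquad
\frac{M+|\cS_n|-|\cV|}{M}=1+\frac{2(\theta-1)}{|\cV|-1}\le2\theta-1 .
\]
The product of these two bounds is less than $4\theta^3$. So the term for $n$ on the right of (\ref{eq:count}) is at least $\frac14(|\cV|/|\cS_n|)^3$. \qed

\section{A Safe Register with Logarithmic Storage Cost}\label{sec:safe}

\subsection{Protocol Conventions}\label{sec:conv}
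Our algorithms do not use gossip. In each of them, a client keeps at most one request outstanding at each server, and calls the server \emph{idle} if there is none. A request either replaces the content of the server and is acknowledged, or is a query. A reply to a query carries the content at the moment the reply is sent. A server needs one bit per client to remember that it owes an answer.

In a \emph{query phase}, the reader first queries all idle servers. It queries each other server when it becomes idle, and stops when $N-f$ of these queries have been answered. The writer remembers the last two contents it has sent to server $n$, and we denote this pair by $X_n$. The server always holds one of the two.

\subsection{Statement of Theorem \ref{thm:safe}}
We divide the messages that the writer sends during a write into consecutive \emph{rounds}. A round ends as soon as it contains messages to $N-f$ distinct servers.

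\begin{theorem}\label{thm:safe}
For every $N>2f$ and every $\cV$, there is a deterministic safe SWSR emulation $A$ with
\[
\Max(A)\le29\log\max\{|\cV|,3r,20\}.
\]
A read consists of one query phase, and a write takes $O(Nfr^2)$ rounds.
\end{theorem}

\subsection{Informal Proof Sketch of Theorem \ref{thm:safe}}
Take $N=2f+1$. Every server holds a value and a short nonce. A server that is up to date also holds a hash of the vector of nonces of the stale servers. If the reader hears from $j$ servers that are up to date, it misses at most $j-1$ stale ones. It can guess the missing nonces and check its guess against the $j$ hashes. It returns the value supported by the largest number of matching hashes.

Old hashes may also match some vector by accident. A list decoding bound shows that only polynomially many vectors could compete with the right one. The writer computes these vectors and chooses nonces that appear in none of them. One new nonce then rules them all out.

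It remains to deal with delayed messages: the writer does not know which of two contents each slow server holds, which leaves $2^f$ possibilities. For this reason a server passes from one nonce to the next gradually, by advancing a counter. For each threshold $\rho$, we regard the server as showing the old nonce if its counter is below $\rho$, and the new nonce if it is above. For a fixed threshold, the two contents never show different nonces, and for some threshold every slow server shows one.

\subsection{Formal Proof of Theorem \ref{thm:safe}}
Let $t=\max\{|\cV|,3r,20\}$ and $L=2r+1$, so that $L+2\le t$. Let $\Sigma=\{0,\ldots,t^4-1\}$. A \emph{nonce} is a nonzero element of $\Sigma$, a \emph{hash} is an element of $\{1,\ldots,t^{17}\}$, and a \emph{threshold} is an element of $\{1,\ldots,L\}$. We write $d$ for Hamming distance.

\subsubsection{The Hash Functions}
\begin{lemma}\label{lem:hash}
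There are functions $h_1,\ldots,h_N$ from $\Sigma^N$ to the hashes with the following property. For every $y\in\Sigma^N$ and every tuple $Z=(Z_1,\ldots,Z_N)$ of nonempty sets of at most three hashes, the list
\[
\Lambda(y,Z)=\bigcup_{m\ge k}\bigl\{w\in\Sigma^N:\ d(w,y)\le3m,\ \text{and $h_i(w)\in Z_i$ for at least $m$ indices $i$}\bigr\}
\]
has fewer than $t^2$ elements.
\end{lemma}
\begin{proof}
Choose all the values $h_i(w)$ independently and uniformly, and fix $y$, $Z$ and $m\ge k$. At most $(rt^4)^{3m}$ vectors lie within distance $3m$ of $y$. For $3m\le N$ this follows from $\sum_{i\le3m}\binom Ni\le(\mathrm eN/3m)^{3m}\le r^{3m}$, and for $3m>N$ it follows from $|\Sigma^N|=t^{4N}$. A given vector has $m$ matching hashes with probability at most $\binom Nm(3t^{-17})^m\le(9rt^{-17})^m$. Since $t\ge3r$,
\[
\mathbb E\,|\Lambda(y,Z)|\le\sum_{m\ge k}(9r^4t^{-5})^m\le\sum_{m\ge k}(9t)^{-m}\le t^{-k}.
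\]
The events $w\in\Lambda(y,Z)$ are mutually independent as $w$ varies. A union bound over sets of $t^2$ vectors gives
\[
\Pr\bigl[|\Lambda(y,Z)|\ge t^2\bigr]\le\bigl(\mathbb E\,|\Lambda(y,Z)|\bigr)^{t^2}\le t^{-kt^2}\le t^{-60N},
\]
because $t^2\ge60r$. There are at most $t^{4N}t^{51N}$ pairs $(y,Z)$, so some choice of the functions works for all of them.
\end{proof}

\subsubsection{Description of the Algorithm}
\textbf{Server contents.} A \emph{record} is a pair consisting of a value and a nonce. The content of a server is a \emph{label} $x=(P,Q,c,z)$, where $P$ and $Q$ are records, $c\in\{0,\ldots,L+1\}$ is a counter, and $z$ is a hash. There are at most $t^5\cdot t^5\cdot t\cdot t^{17}=t^{28}$ labels. With the two bits of Section \ref{sec:conv}, a server has at most $t^{29}$ states.

The label sent to a server after $(P,Q,c,z)$ will have the form $(P,Q,c+1,z')$ if $c\le L$, and the form $(Q,Q',0,z')$ if $c=L+1$. In the second case we say that the record $Q'$ is \emph{created}.

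For a value $u$ and a threshold $\rho$, define the \emph{entry} $\varphi(x,u,\rho)\in\Sigma\cup\{\bot\}$ as follows.
\begin{itemize}
\item If $c\ne\rho$, take the record $P$ when $c<\rho$ and the record $Q$ when $c>\rho$. The entry is $0$ if this record has value $u$, and is its nonce otherwise.
\item If $c=\rho$, the entry is $0$ if both records have value $u$, and is $\bot$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:entry}
For all $u$ and $\rho$, the entries of the two labels in $X_n$ include exactly one element of $\Sigma$. We denote it by $\varphi(X_n,u,\rho)$.
\end{lemma}
\begin{proof}
The two counters differ, so at most one entry is $\bot$. If neither counter is $\rho$, both entries come from the same record. If one is $\rho$, the two labels have the same records. The entry with counter $\rho$ is then either $\bot$ or $0$, and if it is $0$, so is the other.
\end{proof}

\textbf{Read protocol.} The reader performs a query phase. It obtains labels $(x_i)_{i\in R}$ from a set $R$ of $N-f=f+k$ servers.

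\begin{definition}[Certificate]
A threshold $\rho$ and a vector $w\in\Sigma^N$ form a \emph{certificate for $u$ with score $m\ge k$} if:
\begin{enumerate}[(C1)]
\item fewer than $k$ servers $i\in R$ have $\varphi(x_i,u,\rho)=\bot$;
\item every other $i\in R$ has $w_i=\varphi(x_i,u,\rho)$;
\item at most $m$ servers $i\notin R$ have $w_i\ne0$;
\item for at least $m$ servers $i\in R$, the hash in $x_i$ is $h_i(w)$.
\end{enumerate}
\end{definition}
The reader returns a value that has a certificate of the highest score. A fixed rule decides the outcome if there is a tie or there is no certificate.

\textbf{Write protocol.} Consider a write of $v$. The tuple $X=(X_1,\ldots,X_N)$ is \emph{conclusive} if the read rule returns $v$ for every set $R$ of $N-f$ servers and every choice of $x_i\in X_i$ for $i\in R$. Server $i$ is \emph{settled} if all records in $X_i$ have value $v$. It \emph{touches} $\rho$ if a label in $X_i$ has counter $\rho$.

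The write returns as soon as $X$ is conclusive. Until then, the writer repeatedly waits for an idle server, takes the server $n$ that has been idle longest, and \emph{moves} it as follows.
\begin{enumerate}
\item Let $\rho^*$ be the smallest threshold touched by fewer than $k$ unsettled servers. Set $w^*_i=\varphi(X_i,v,\rho^*)$ for every $i$.
\item Let $(P,Q,c,z)$ be the last label sent to $n$. If $c\le L$, send $(P,Q,c+1,h_n(w^*))$.
\item If $c=L+1$, let $H$ consist of the $f$ servers $i$ for which the older label of $X_i$ was sent earliest. For each value $u$ and threshold $\rho$, set $y^{u,\rho}_i=\varphi(X_i,u,\rho)$ for $i\in H$, and $y^{u,\rho}_i=0$ for $i\notin H$. Let $Z_i$ consist of $h_i(w^*)$ and the hashes in $X_i$. Take the smallest nonce $\eta$ that is not the $n$th coordinate of any vector in any of the lists $\Lambda(y^{u,\rho},Z)$. Send $(Q,(v,\eta),0,h_n(w^*))$.
\end{enumerate}
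The threshold $\rho^*$ exists because each server touches at most two thresholds and $Lk>2N$. The nonce $\eta$ exists because at most $|\cV|L(t^2-1)<t^4-1$ nonces are excluded.

Every step of the analysis below holds from any starting point at which each $X_n$ consists of two successive labels. To obtain the initial states of the algorithm, we start from such a point, run a write of the initial value without failures, and let all requests be acknowledged.

\subsubsection{A Key Lemma}
Let $\ell=2L+5$. Any $2L+4$ consecutive moves of a server create two records. So after $\ell$ or more moves of server $n$, all records in $X_n$ were created during those moves.

We also note that, in any $(f+1)a$ consecutive rounds, at least $N-f$ servers are moved $a$ or more times each. Otherwise some $f+1$ servers would be moved fewer than $a$ times each, although every round moves one of them.

\begin{lemma}\label{lem:key}
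Suppose that a write of $v$ contains a block of $(f+1)(\ell+2)$ consecutive rounds in which every server that is moved is already settled. Then $X$ is conclusive at the end of the block.
\end{lemma}
\begin{proof}
A settled server stays settled, and its coordinate in $w^*$ is $0$. The pairs $X_i$ of unsettled servers do not change in the block. Hence $\rho^*$ and $w^*$ are constant throughout it.

Split the block into a first part of $2(f+1)$ rounds and a second part of $\ell(f+1)$ rounds. At least $N-f$ servers are moved twice or more in the first part. Some set $W$ of $N-f$ servers is moved at least $\ell$ times each in the second. Call a label \emph{old} if it was sent before the block, and \emph{new} otherwise; here we distinguish labels by when they were sent. From the end of the first part onward, at most $f$ servers have an old label in $X_i$.

At the end of the block, fix a set $R$ of $f+k$ servers and labels $x_i\in X_i$ for $i\in R$. Let $O=\{i\in R:x_i\text{ is old}\}$ and $j=|R-O|$. Then
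\[
j\ge|R\cap W|\ge k,\qquad f-|O|=j-k .
\]
For $i\in O$, the label $x_i$ belongs to $X_i$ throughout the block.

\emph{The pair $(\rho^*,w^*)$ is a certificate for $v$ with score $j$.} An entry $\varphi(x_i,v,\rho^*)$ can be $\bot$ only if $i$ is unsettled and touches $\rho^*$, which gives (C1). Lemma \ref{lem:entry} gives (C2). If $w^*_i\neq0$, then $i$ is unsettled, so $X_i$ contains an old label. At most $f$ servers have an old label, and they include $O$. So at most $j-k$ of them lie outside $R$, which gives (C3). The $j$ new labels carry the hashes $h_i(w^*)$, which gives (C4).

\emph{No $u\ne v$ has a certificate with score $m\ge j$.} Suppose that $(\rho,w)$ is one. By (C1), some $n\in R\cap W$ has $\varphi(x_n,u,\rho)\ne\bot$. The records of $x_n$ have value $v$ and were created in the second part. By (C2), $w_n$ is the nonce $\eta$ of one of them. Let $H$, $y=y^{u,\rho}$ and $Z$ be as computed in the move that chose $\eta$.

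At that move, at most $f$ servers had an old label, and so all of them were in $H$. In particular, $O\subseteq H$. By (C2) and Lemma \ref{lem:entry}, $w_i=y_i$ for every $i\in O$ with $\varphi(x_i,u,\rho)\ne\bot$. The vectors $w$ and $y$ can therefore differ only at:
\begin{itemize}
\item the servers of $O$ with entry $\bot$, of which there are fewer than $k$;
\item the $j$ servers of $R-O$;
\item the servers of $H-R$, of which there are at most $f-|O|=j-k$;
\item the servers outside $R\cup H$ with $w_i\ne0$, of which there are at most $m$ by (C3).
\end{itemize}
Thus $d(w,y)\le2j+m\le3m$.

For every $i\in R$, the hash in $x_i$ belongs to $Z_i$. Indeed, an old $x_i$ was in $X_i$ at that move, and a new $x_i$ has hash $h_i(w^*)$. By (C4), $h_i(w)\in Z_i$ for at least $m$ indices. Hence $w\in\Lambda(y,Z)$. The choice of $\eta$ then gives $\eta\ne w_n$, a contradiction.

It follows that the read rule returns $v$.
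\end{proof}

\subsubsection{Proof of Theorem \ref{thm:safe}}
A server is settled after at most $\ell$ moves, so a write makes at most $N\ell$ moves of unsettled servers. Among any $N\ell+1$ disjoint blocks of $(f+1)(\ell+2)$ rounds, one satisfies the hypothesis of Lemma \ref{lem:key}. Hence a write has $O(Nfr^2)$ rounds. In a fair execution with at most $f$ server failures, a writer that neither failed nor returned would move every surviving server infinitely often, and would complete infinitely many rounds. So writes terminate. A read terminates because $N-f$ servers answer.

When a write returns, $X$ is conclusive, and $X$ does not change until the next write. A read that overlaps no write receives a label from $X_i$ from each server $i$ that it hears from. It therefore returns the last value written. \qed

\section{Atomic Registers}\label{sec:atomic}

\subsection{Statement of Theorem \ref{thm:atomic}}
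\begin{theorem}\label{thm:atomic}
For every $\cV$, there are deterministic atomic SWSR emulations $A$, without gossip, with the following costs.
\begin{enumerate}[(a)]
\item If $N=2f+1$, then $\Max(A)\le\log|\cV|+O(\log N)$.
\item For every $N>2f$, $\Max(A)=O\bigl(\frac1k\log|\cV|+\log r\bigr)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
The following hold both for regular and for atomic SWSR emulations.
\begin{enumerate}[(a)]
\item If $N=2f+1$ and $f\ge4$, the smallest max-storage cost is $\log|\cV|+\Theta(\log f)$, and the smallest total-storage cost is $N\log|\cV|+\Theta(N\log f)$.
\item If $N>2f$ and $|\cV|\ge N/k$, the smallest max-storage cost is $\Theta\bigl(\frac1k\log|\cV|+\log r\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:tight}]
Combine Theorem \ref{thm:atomic} with Corollary \ref{cor:lower} for (a), and with Theorem \ref{thm:simple} for (b).
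\end{proof}

\subsection{Informal Proof Sketch of Theorem \ref{thm:atomic}}
We give each write a short name that is not in use, or is used by few servers, and keep the current name in a small register built from Theorem \ref{thm:safe}. Names are tested only for equality. For (b), this and a standard conversion from safe to atomic registers suffice. For (a), we cannot afford the extra copies of the value that the conversion makes. Instead, the reader looks for the current name while the small register stands still. If that register keeps changing, the reader waits until it has seen one server overwritten several times.

\subsection{Formal Proof of Theorem \ref{thm:atomic}}

\subsubsection{Control Registers}
The following is obtained by combining the construction of Peterson \cite{Peterson} with the atomic bit of Lamport \cite{Lamport}.

\begin{fact}\label{fact}
A wait-free atomic SWSR register of $b\ge1$ bits can be implemented from a constant number of safe SWSR registers of at most $b$ bits each. Some are written by the writer and the others by the reader.
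\end{fact}

Several emulations can run on the same servers, with either client as their writer, and their costs add. So Theorem \ref{thm:safe} provides atomic registers of $O(\log N)$ bits, in either direction, at a cost of $O(\log N)$ bits per server.

A \emph{detecting register} is an atomic register whose reads also return a bit $\mathit{changed}$. This bit is true exactly when some write has been linearized since the previous read, or since the start for the first read. The next lemma is a two-process version of the ABA-detecting register of Aghazadeh and Woelfel \cite{AW}.

\begin{lemma}\label{lem:detect}
A wait-free detecting SWSR register of $b$ bits can be implemented from two atomic SWSR registers of $b+2$ and $2$ bits.
\end{lemma}
\begin{proof}
The writer's register $D$ holds a value and a tag in $\{0,1,2\}$. The reader's register $E$ holds a tag, and the reader has a local variable $p$. Both tags and $p$ are initially $0$. A write reads $E$, and then stores its value in $D$ with a tag that differs from the one it read and from the current tag of $D$. It is linearized at this store.

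A read obtains $(x,s)$ from $D$, sets $\mathit{changed}$ to the truth value of $s\ne p$, writes $s$ to $E$, and obtains $(x',s')$ from $D$. If $s'=s$, it sets $p=s$, returns $x'$, and is linearized at its second access to $D$. Otherwise it sets $p=\bot$, returns $x$, and is linearized at its first access.

If a read starts with $p=\bot$, a write has followed the previous linearization point, and $\mathit{changed}$ is correctly true. Otherwise both $D$ and $E$ had tag $p$ at that point. While $E=p$, no later write uses the tag $p$: the first avoids the tag of $D$, and the others read $p$ from $E$. So $s\ne p$ exactly when a write occurs between that point and the first access to $D$. If $s=p$, then $E$ remains $p$, and $s'=s$ implies that there is no write before the second access either.
\end{proof}

\subsubsection{Proof of Part (a)}
We use $2N+1$ names and a detecting register $C$ that holds two names. Each server stores one pair $(\text{name},\text{value})$ and a \emph{dirty} bit. It sets the bit when it receives a pair. When it replies to a query, it includes the bit and clears it. The cost is $\log|\cV|+O(\log N)$.

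Number the writes from $1$. Initially every server holds $(\tau_0,v_0)$, where $v_0$ is the initial value. Each $X_n$ contains only this pair, and $C=(\tau_0,\tau_0)$. Write number $i$, with value $v_i$, proceeds as follows.
\begin{enumerate}[W1.]
\item Choose a name $\tau_i$ that occurs in no $X_n$, and write $(\tau_{i-1},\tau_i)$ to $C$.
\item Send $(\tau_i,v_i)$ once to every idle server, and once to each other server when it becomes idle, until $f+1$ servers have acknowledged this pair.
\item Write $(\tau_i,\tau_i)$ to $C$, and return.
\end{enumerate}
The reader keeps a variable $\mathit{saved}$ from one read to the next. It is initially empty. A read repeats the following steps.
\begin{enumerate}[R1.]
\item Read $(a,b)$ and $\mathit{changed}$ from $C$. If $\mathit{changed}$ is true, empty $\mathit{saved}$. If $\mathit{saved}$ is not empty, return it.
\item Perform a query phase. If a reply has name $a$ or $b$, put its value in $\mathit{saved}$.
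\item If some server has given four dirty replies to queries of this read, counting late replies, empty $\mathit{saved}$ and return the value in the third of them.
\end{enumerate}
Step R3 adapts the helping rule of snapshot algorithms \cite{AADGMS}.

Fix a linearization of the operations on $C$. Let $\hi(T)$ and $\lo(T)$ be the numbers of the last writes whose updates of $C$ in W1 and in W3, respectively, are linearized by time $T$. Both start at $0$ and never decrease, and $\hi-\lo\in\{0,1\}$. At time $T$, $C$ holds $(\tau_{\lo(T)},\tau_{\hi(T)})$. The \emph{index} of a read is the number of the write that sent the pair whose value it returns.

\begin{lemma}\label{lem:index}
Consider a read with interval $[T_1,T_2]$ and index $i$.
\begin{enumerate}[(i)]
\item If it returns in R1, after reading $C$ at time $T$, then $\lo(T)\le i\le\hi(T)$.
\item If it returns in R3, then $\hi(T_1)\le i\le\lo(T_2)$.
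\end{enumerate}
\end{lemma}
\begin{proof}
(i) The saved value came from a reply, by some server $n$, that was sent after a read of $C$. The register $C$ was not written between that read and $T$. So $i\le\hi(T)$, and the name in the reply is $\tau_m$ for some $m\in\{\lo(T),\hi(T)\}$. If $i<m$, then the pair was sent before $\tau_m$ was chosen and was held by $n$ afterwards. It was therefore in $X_n$ when $\tau_m$ was chosen, which contradicts W1.

(ii) The server receives a pair between any two of its dirty replies. So the pair in the third dirty reply was sent after the acknowledgement of a pair that arrived after the first. It was thus sent after $T_1$, at a time when $\hi=i$. Another pair arrives before the fourth dirty reply. That pair belongs to a later write, so write $i$ terminated before $T_2$.
\end{proof}

\emph{Atomicity.} In both cases $\lo(T_1)\le i\le\hi(T_2)$, so the register is regular. Let a read with index $i$ precede a read with index $i'$. If either returns in R3, these inequalities and Lemma \ref{lem:index}(ii) give $i\le i'$. Otherwise, let their last reads of $C$ occur at times $T<T'$. If $C$ is written between these times, then $i\le\hi(T)\le\lo(T')\le i'$. If it is not, both reads return the same saved value. So the register is atomic.

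\emph{Termination.} Writes terminate because $f+1$ servers answer. Suppose that a read of a surviving reader runs forever. If $C$ is written finitely often, then $\lo$ and $\hi$ are eventually constant. At least $f+1$ servers have stored the pair of write $\lo$, and each of them holds that pair or the pair of write $\hi$. A later query phase hears from one of them, and the following step R1 returns. If $C$ is written infinitely often, then each surviving server receives infinitely many pairs and answers infinitely many queries, so R3 returns. \qed

\subsubsection{Proof of Part (b)}
By Fact \ref{fact}, it suffices to construct a safe register with the stated cost. Let $q=\lceil6r|\cV|^{2/k}\rceil$ and $a=\lfloor k/2\rfloor+1$. The number of words in $\{1,\ldots,q\}^N$ that agree with a given word in at least $a$ positions is at most
\[
\binom Naq^{N-a}\le(6r/q)^aq^N\le q^N/|\cV| .
\]
So we can greedily choose codewords $\Phi(v)$, for $v\in\cV$, any two of which agree in at most $k/2$ positions.

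We use $4r+1$ names, and a safe register for one name from Theorem \ref{thm:safe}. Each server also holds a name and a code symbol. Initially the servers hold the codeword of the initial value under one name, which is also in the name register. The cost is $O(\frac1k\log|\cV|+\log r)$.

To write $v$, the writer chooses a name $\tau$ that occurs in $X_n$ for fewer than $k/2$ servers $n$. Such a name exists because $2N/(4r+1)<k/2$. It sends $(\tau,\Phi(v)_n)$ to each server $n$ as in W2, until $N-f$ servers have acknowledged, and then writes $\tau$ to the name register. The reader reads $\tau$ and performs a query phase. It returns a value whose codeword matches at least $k$ of the replies with name $\tau$, or the initial value if there is none.

Suppose that a read overlaps no write, and that $v$ was written last. At least $k$ replies come from that write. Fewer than $k/2$ other replies have name $\tau$. So $\Phi(v)$ has at least $k$ matches, and any other codeword has fewer than $k/2+k/2$. The read returns $v$. Both operations terminate because $N-f$ servers answer. \qed

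\section{Concluding Remarks}
For SWSR registers on $2f+1$ servers, the storage measure of \cite{CWL} is now known up to the constant in its second term. Several questions remain.
\begin{itemize}
\item What is the coefficient of $\log f$? Our lower bound gives $1/3$, and we have not tried to reduce the large constant in the upper bound.
\item Does a single bit require $\Omega(\log r)$ bits per server for every $k$? We have shown this for $k=1$. For general $k$, our lower bound needs more values.
\item Can the upper bound be attained with efficient local computation, or with a constant number of rounds per write?
\item Does Theorem \ref{thm:lower} remain true if the messages of failed nodes are guaranteed to arrive? The reader could then wait for the delayed steps, and our proof does not cover this case.
\end{itemize}

\appendix
\section{A Simple Lower Bound for Any Number of Servers}\label{app:simple}
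This appendix applies the classical Singleton and Plotkin arguments to the server states. Among our results, only Corollary \ref{cor:tight}(b) depends on it.

\subsection{Statement of Theorem \ref{thm:simple}}
\begin{theorem}\label{thm:simple}
For every $N>2f$, every regular SWSR emulation $A$ with values in $\cV$ satisfies
\[
\Max(A)\ge\max\Bigl\{1,\ \frac{\log|\cV|}{k},\ \log\frac{\min\{|\cV|,N/k\}}{3}\Bigr\}.
\]
\end{theorem}

\subsection{Formal Proof of Theorem \ref{thm:simple}}
Fix a set $F$ of $f$ servers. Consider an execution in which no step occurs at $F$ or at the reader, and the writer writes each value once. The writes terminate, since the silent nodes might have failed. After the write of $v$, deliver all messages in transit between the other $N-f$ servers, with no other steps. Let $c(v)$ be the resulting vector of states of those servers.

Suppose that $v$ is written before $v'$, and that $c(v)$ and $c(v')$ agree on a set $K$ of $k$ servers. At the point where $c(v)$ is recorded, fail the writer and the $f$ servers outside $K\cup F$, withhold their messages, and run a read fairly. It returns $v$. The only earlier messages delivered in this fragment go from $K$ to $F$ or to the reader. They are still in transit when $c(v')$ is recorded in the original execution. So the same fragment can be run at that later point, which contradicts regularity.

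Hence any two of the vectors $c(v)$ agree in fewer than $k$ positions. Let $q=\max_n|\cS_n|$. Then $q^k\ge|\cV|$, and in particular $q\ge2$. Next, count the triples $(v,v',n)$ with $v\ne v'$ and $c(v)_n=c(v')_n$. By the Cauchy--Schwarz inequality, each position contributes at least $|\cV|^2/q-|\cV|$. Therefore
\[
(N-f)\bigl(|\cV|^2/q-|\cV|\bigr)\le k|\cV|^2 .
\]
Since $N-f>N/2$, we obtain $1/q\le1/|\cV|+2k/N\le3/\min\{|\cV|,N/k\}$. \qed

\end{document}
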